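# No Polynomial Strong Rate for the Long-Memory Square-Root Volterra Equation, with Application to Multilevel Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the square-root stochastic Volterra equation (SVE) with kernel $t^H$, $H\in(0,\tfrac12)$, which is the long-memory counterpart of the rough Heston variance. Multilevel methods for Bayesian inference in this model rest on the premise that the Euler scheme has strong order $H+\tfrac12$. We prove that no method in a wide class has any positive strong order. For all parameters, all horizons and every solution, a method that reads $n$ Wiener integrals and, on average, $n$ adaptively chosen values of the driving Brownian motion has mean absolute error at least $n^{-C/\log\log n}$. The same bound holds for the log-price. We deduce that the variances of the multilevel posterior increments decay at no polynomial rate, even with exact sampling on each level. The cause is that the solution must cross zero with positive probability, and a crossing multiplies a perturbation of size $q$ by a factor of order $\sqrt{\log(1/q)}$.

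## 1 Introduction

Square-root SVEs with kernel $t^H$ form a one-parameter family of variance models. The range $H\in(-\tfrac12,0)$ gives the rough Heston model [4], and $H=0$ gives the Cox–Ingersoll–Ross (CIR) process. For $H\in(0,\tfrac12)$ the Hurst index $H+\tfrac12$ lies in $(\tfrac12,1)$, the range associated with long memory in volatility [2].

Jasra, Ruzayqat and Wu [13] take this last equation as a hidden process and estimate its parameters by multilevel Markov chain Monte Carlo [5, 12]. They assume that the solution is unique and that the Euler scheme has a strong order $\beta>0$. With $\beta=H+\tfrac12$, they obtain a mean square error of $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-4/(2H+1)})$. This value of $\beta$ is suggested by [20], where the coefficients are Lipschitz. Whether it survives the square root is left open.

Much is known about the other members of the family. The CIR process can be approximated at a polynomial rate for all parameters [9]. On uniform grids that rate can be small [10], while adaptive methods can do far better [8]. For $H<0$, pathwise uniqueness fails [11, 18], and the whole Brownian path does not determine the terminal value [21]. These processes are nonnegative and the arguments use that fact. The invariance and Yamada–Watanabe theories for regular kernels [1, 19] need a kernel that does not vanish at the origin. For the kernel $t$, uniqueness with Hölder coefficients is studied in [6].

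We settle the question of the strong order for every $H\in(0,\tfrac12)$.

1. Every solution is negative at the horizon with positive probability. The equation therefore has no solution with coefficient $\sqrt v$, and we use $\sqrt{|v|}$, as the scheme of [13] does.
2. Every method based on $n$ observations of the Brownian motion has error at least $n^{-C/\log\log n}$. Together with [9, 21], this leaves $H=0$ as the only exponent in $(-\tfrac12,\tfrac12)$ with a polynomial strong rate.
3. The level variances of the estimator of [13] decay at no polynomial rate.

Sub-polynomial lower bounds are known for stochastic differential equations whose coefficients are constructed for that purpose [7, 14, 22]. From that literature and from [10, 17] we take the idea of comparing solutions driven by two noises that the method cannot tell apart. The new ingredient is the mechanism that separates the two solutions.

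In outline, the kernel vanishes at the origin, so the solution can pass through zero with nonzero speed. The integral of $1/|V|$ then diverges logarithmically, and a perturbation of size $q$ grows to about $q\sqrt{\log(1/q)}$. We construct a self-similar sequence of crossings, each of which costs only a constant factor in probability. A perturbation of polynomial size in $1/n$ saturates after $\mathcal O(\log n/\log\log n)$ crossings.

Section 2 describes the model and its discretization. Section 3 defines the algorithms, states the results and discusses their scope. The proofs are in the appendices.

## 2 Model

Fix $H\in(0,\tfrac12)$, positive numbers $T,V_0,\nu$, and a Lipschitz function $b:\mathbb R\to\mathbb R$. We consider
$$
V_t=V_0+\int_0^t(t-s)^H\Big\{b(V_s)\,ds+\nu\sqrt{|V_s|}\,dW_s\Big\},\qquad t\in[0,T].\tag{2.1}
$$
In [13], $b(v)=\kappa-\lambda v$, and the kernel carries a constant that we absorb into $b$ and $\nu$.

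A *solution* is a continuous adapted process satisfying (2.1) on a filtered probability space for which $W$ is a Brownian motion. Solutions exist by Lemma C.1. We make no uniqueness assumption.

For inference, $T$ is an integer, the data are $y_{1:T}$ and the parameters $\theta$ have a proper prior $\pi$. The vector $\theta$ may include $H$. We use the two observation models of [13].

### 2.1 State-Space Model

Let $\psi(y;\mu,s^2)$ be the Gaussian density. For a fixed $s>0$, the likelihood is
$$
\Gamma=\prod_{t=1}^T\psi(y_t;V_t,s^2).
$$

### 2.2 Stochastic Volatility Model

Let $W^\perp$ be a Brownian motion independent of $(V,W)$, and let $|\rho|<1$. The log-price is
$$
Y_t=y_0+rt+\int_0^t\sqrt{|V_s|}\,\Big\{\rho\,dW_s+\sqrt{1-\rho^2}\,dW^\perp_s\Big\}.\tag{2.2}
$$
With $M_t=\int_{t-1}^t\sqrt{|V_s|}\,dW_s$ and $I_t=\int_{t-1}^t|V_s|\,ds$, the likelihood is
$$
\Gamma=\prod_{t=1}^T\psi\big(y_t;\,y_{t-1}+r+\rho M_t,\,(1-\rho^2)I_t\big).
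$$

### 2.3 Discretization

Let $\Delta_l=2^{-l}$ and $t_j=j\Delta_l$. The Euler scheme is
$$
V^l_{t_k}=V_0+\sum_{j<k}(t_k-t_j)^H\Big\{b(V^l_{t_j})\Delta_l+\nu\sqrt{|V^l_{t_j}|}\,(W_{t_{j+1}}-W_{t_j})\Big\}.
$$
We extend $V^l$ as a constant on each $[t_j,t_{j+1})$. Substituting $V^l$ for $V$ in $\Gamma$ gives $\Gamma_l=\prod_t\Gamma_{t,l}$.

## 3 Algorithms and Analysis

### 3.1 Methods Based on Brownian Information

Let $U$ be a random element independent of $(V,W)$. When the target is the log-price, $U$ contains the whole path $W^\perp$. A *method with budget $n$* acts as follows.

1. It reads $U$ and $n$ integrals $\int_0^T\mathsf f_i\,dW$, for arbitrary deterministic $\mathsf f_i\in L^2[0,T]$.
2. It reads $W$ at finitely many times, in any order. Each time, and the decision to stop, is a measurable function of everything read so far. The expected number of times is at most $n$.
3. It returns a measurable function $\widehat F$ of what it has read.

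Computation is free. The class contains Euler, hybrid and multifactor schemes, series expansions of $W$, and schemes with adaptive steps.

### 3.2 Multilevel Estimator

In this subsection $\mathbb E$ integrates over the prior and $W$. For a test function $\varphi$, write $\varphi_l=\varphi(\theta,V^l_{1:T})$ and
$$
\mathcal Z_l=\mathbb E[\Gamma_l],\qquad \mu_l=\mathbb E[\varphi_l\Gamma_l]/\mathcal Z_l,\qquad F_l=(\varphi_l-\mu_l)\Gamma_l/\mathcal Z_l .
$$
Thus $\mu_l$ is the posterior expectation at level $l$.

To estimate $\mu_l-\mu_{l-1}$, the method of [12, 13] samples $(\theta,W)$ from the law with density proportional to $\check\Gamma_l=\prod_t\max\{\Gamma_{t,l},\Gamma_{t,l-1}\}$. It then subtracts two self-normalized averages, with weights $\Gamma_l/\check\Gamma_l$ and $\Gamma_{l-1}/\check\Gamma_l$. We grant the method exact independent samples. By the delta method and the Cauchy–Schwarz inequality, its asymptotic variance is
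$$
\mathsf v_l(\varphi)=\mathbb E[\check\Gamma_l]\;\mathbb E\big[(F_l-F_{l-1})^2/\check\Gamma_l\big]\;\ge\;\big(\mathbb E|F_l-F_{l-1}|\big)^2.\tag{3.1}
$$
The last expression does not involve $\check\Gamma_l$. Our conclusions therefore hold for any other importance density as well.

### 3.3 Mathematical Analysis

Write
$$
e_n(C)=n^{-C/\log\log n}.
$$
An *$n$-bump* on an interval $I\subset(0,T)$ is an absolutely continuous function $h$ that vanishes outside $I$, satisfies $\int\dot h^2=1$, and has $\dot h$ constant on each of $n+2$ equal parts of $I$.

The following sensitivity estimate is the core of the article. It is proved in Appendix A.

**Proposition 3.1.**

1. *Every solution satisfies $\mathbb P(V_T<0)>0$.*
2. *Let $T'\in[0,T)$ and $\varepsilon>0$. There exist $C,n_0<\infty$ and, for each $n\ge n_0$, a family of $n^2$ disjoint intervals in $(T',T)$ with the following property. Let $h$ be an $n$-bump on one of them. Let $V$ and $\tilde V$ solve (2.1) on the same filtered space, driven by $W$ and $W+h$ respectively. Then, with probability at least $e_n(C)$,*
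$$
\tilde V=V\ \text{ and }\ |V-V_0|\le\varepsilon\ \text{ on }[0,T'],\qquad |V_T|+|\tilde V_T|\le\varepsilon,
$$
$$
|\tilde V_T-V_T|\ge e_n(C),\qquad \int_0^T\Big(\sqrt{|\tilde V_t|}-\sqrt{|V_t|}\Big)^2dt\ge e_n(C).
$$

Our main result is proved in Appendix B. Put $\Omega_{T'}=\{V_t\ge V_0/2\text{ for all }t\le T'\}$.

**Theorem 3.1.** *Let $V$ be any solution of (2.1) and let $T'\in[0,T)$. Let $F$ be either the log-price $Y_T$, or*
$$
F=\Phi(V_{s_1},\dots,V_{s_k}),\qquad 0<s_1<\dots<s_k=T,
$$
*where $\Phi\in C^1(\mathbb R^k)$ and $\partial_k\Phi(V_0,\dots,V_0,0)\ne0$. Then there exist $C,n_0<\infty$ such that every method with budget $n\ge n_0$ satisfies*
$$
\mathbb P\big(\{|\widehat F-F|\ge e_n(C)\}\cap\Omega_{T'}\big)\ge e_n(C).
$$
*In particular, $\mathbb E|\widehat F-F|\ge n^{-2C/\log\log n}$.*

The choice $F=V_T$ is allowed. Hence Assumption 2 of [13] fails for (2.1), for every $\beta>0$ and at every parameter value.

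That assumption is only a sufficient condition for the variance bound in [13]. The next result, proved in Appendix C, shows that the variance bound fails as well.

**Theorem 3.2.** *Let $\varphi=\varphi(\theta)$ belong to $L^2(\pi)$ and not be almost surely constant.*

1. *In the state-space model with $y_T\ne0$,*
$$
\limsup_{l\to\infty}\Delta_l^{-\beta}\,\mathsf v_l(\varphi)=\infty\qquad\text{for every }\beta>0.\tag{3.2}
$$
2. *In the stochastic volatility model, suppose that $\mathbb E[\check\Gamma_l]<\infty$ for each $l$ and $\sup_l\mathcal Z_l<\infty$. Then (3.2) holds for at least one of the test functions $\varphi(\theta)$ and $\tanh(V_T)$.*

To translate this into cost, take $\Delta_L^{2H+1}\asymp\epsilon^2$ and charge $\Delta_l^{-2}$ per sample, as in [13]. Suppose (3.2) holds and fix $\beta>0$. For infinitely many $L$, bringing the asymptotic variance of the finest level alone below $\epsilon^2$ costs at least $\epsilon^{-2}\Delta_L^{-2+\beta}$. As $\beta\downarrow0$, the cost exponent tends to $2(2H+3)/(2H+1)$, which is that of the single-level method. For $H=0.4$ it is $38/9$, and not $20/9$.

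The results have limits. The propositions of [13] are conditional and are not contradicted; we show that they do not apply to (2.1). Our constants are large, so the bounds need not be visible on coarse grids. We do not prove a matching upper bound or decide uniqueness for (2.1). We also do not exclude fast weak approximation, or multilevel couplings that do not share a Brownian path.

## A Proof of Proposition 3.1

The proof follows the two solutions through a sequence of time windows that shrink to $T$. Section A.1 rescales a window and states a one-window estimate, Section A.2 proves that estimate, and Section A.3 iterates it. In Sections A.1 and A.2, the constants $c,C$ depend only on $H$. We write $\|\cdot\|$ for the supremum norm on the interval under consideration.

### A.1 Rescaling

Define $\mathcal K_aw(t)=H\int_a^t(t-s)^{H-1}w_s\,ds$. If $w$ is a continuous semimartingale with $w_a=0$, integration by parts gives $\mathcal K_aw(t)=\int_a^t(t-s)^H\,dw_s$. Direct integration gives
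$$
|\mathcal K_aw(t)|\le(t-a)^H\|w\|,\qquad|\mathcal K_aw(t)-\mathcal K_aw(t')|\le2|t-t'|^H\|w\|.\tag{A.1}
$$
If $w$ is constant after time $r$, then also
$$
|(\mathcal K_aw)^{(j)}(t)|\le2(t-r)^{H-j}\|w\|,\qquad t>r,\quad j=1,2.\tag{A.2}
$$
We often use the inequality
$$
\big(\sqrt{|y|}-\sqrt{|x|}\big)^2\le\min\big\{(y-x)^2/|x|,\ |y-x|\big\}.\tag{A.3}
$$
By (A.1), (A.3) and the inequalities of Doob and Gronwall, two solutions with the same data and noise agree as long as one of them stays above a positive level. We call this *local uniqueness*.

A *window* is a pair $(\tau,a)$ with $0<\tau<T/2$ and $a\ne0$. For $t\in[-1,1]$, put $\mathsf t(t)=T+\tau(t-1)$, $X_t=V_{\mathsf t(t)}/a$ and $\tilde X_t=\tilde V_{\mathsf t(t)}/a$. Then
$$
\begin{aligned}
X_t&=g(t)+\int_{-1}^t(t-s)^H\Big\{\bar b(X_s)\,ds+\sigma\sqrt{|X_s|}\,dB_s\Big\},\\
\tilde X_t&=\tilde g(t)+\int_{-1}^t(t-s)^H\Big\{\bar b(\tilde X_s)\,ds+\sqrt{|\tilde X_s|}\,\big(\sigma\,dB_s+\phi(s)\,ds\big)\Big\}.
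\end{aligned}\tag{A.4}
$$
Here $B$ is a Brownian motion, and
$$
\sigma=\nu\tau^{H+1/2}|a|^{-1/2},\qquad\bar b(x)=\tau^{1+H}\,\frac{b(ax)-b(0)}a,\qquad\phi(t)=\operatorname{sgn}(a)\,\sigma\tau^{1/2}\dot h(\mathsf t(t)).
$$
The function $g$ is known at the start of the window:
$$
a\,g(t)=V_0+\frac{b(0)\,\mathsf t(t)^{1+H}}{1+H}+\int_0^{T-2\tau}(\mathsf t(t)-s)^H\Big\{(b(V_s)-b(0))\,ds+\nu\sqrt{|V_s|}\,dW_s\Big\}.
$$
The function $\tilde g$ is defined in the same way from $(\tilde V,W+h)$.

For $t\ge r$, let $g_r(t)$ and $\tilde g_r(t)$ be the right-hand sides of (A.4) with the upper limit of integration replaced by $r$. Put $G_r=\tilde g_r-g_r$ and $D=\tilde X-X$. For $\alpha\in(0,1)$ and $\omega>0$, the window $(\alpha\tau,-\omega a)$ has data
$$
g^+(t)=-\omega^{-1}g_{1-2\alpha}\big(1+\alpha(t-1)\big),\qquad \tilde g^+(t)=-\omega^{-1}\tilde g_{1-2\alpha}\big(1+\alpha(t-1)\big).
$$

Let $\iota(t)=t$ and
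$$
\|g\|_*=\sup_{[-1,1]}|g|+\sup_{[-1/2,1]}\big(|g'|+|g''|\big).
$$
Given $\delta>0$, a pair of continuous functions $(g,\tilde g)$ is *admissible with size* $q=|\tilde g(1)-g(1)|>0$ if
$$
\|g-\iota\|_*\le\delta\qquad\text{and}\qquad q/2\le|\tilde g-g|\le3q/2\ \text{ on }[-1,1].
$$

Fix an integer $m$ with $mH(1-2H)/8\ge5$. We now consider (A.4) on an arbitrary filtered space, with deterministic data such that $\bar b(0)=0$ and $\operatorname{Lip}(\bar b)\le\sigma$. There are two cases.

- **(I) Initial window.** Here $\omega=\alpha$, $\tilde g=g$ and $\|g-1\|_*\le\delta$. For some $n\ge1/\sigma$, the function $\phi$ is supported on an interval $[z,z+n^{-m}]\subset[0,\delta]$ and is constant on its $n+2$ equal parts. Moreover $\int\phi=0$ and $\|\phi\|_{L^2}=\sigma$.
- **(R) Recurrent window.** Here $\omega=\alpha^{1+2H}$ and $\phi=0$. The pair $(g,\tilde g)$ is admissible with size $q$, and $\ell:=\log(1/q)\ge\sigma^{-4}$.

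**Lemma A.1.** *There exist $\delta,\alpha,\sigma_*>0$, depending only on $H$, with the following property. For each $\sigma\le\sigma_*$ there is a $p_\sigma>0$, depending only on $\sigma$ and $H$, such that with probability at least $p_\sigma$ the pair $(g^+,\tilde g^+)$ is admissible with a size $q^+$, and*

- *in case (I), $\ n^{-3m}\le q^+\le n^{-1}$;*
- *in case (R), $\ \ell^{1/5}q\le q^+\le\sqrt q$ and $\int_{-1}^{1/4}\big(\sqrt{|\tilde X|}-\sqrt{|X|}\big)^2dt\ge q^2$.*

### A.2 Proof of Lemma A.1

**The reference path.** A single downward impulse will steer $X$ towards a crossing in the next window. Define its time $v$ and size $J$ by
$$
1-v=H\,\frac{g(1)+\omega}{g'(1)+\omega/\alpha},\qquad J(1-v)^H=g(1)+\omega,
$$
and put $f(t)=g(t)-J(t-v)_+^H$. Then $f(1)=-\omega$ and $f'(1)=-\omega/\alpha$. For $|z|\le\delta$ and $t\ge v$, put
$$
\Psi(t)=(t-z)^H-\frac{J\,(v-z)^H}{2g(v)}\,(t-v)^H .
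$$

As $(\delta,\alpha)\to0$ we have $v\to1-H$ and $J\to H^{-H}$, uniformly in the data. The limit of $g(v)$ is $1$ in case (I) and $1-H$ in case (R). The limit of $\Psi(1)$ is therefore at most $1$ and at least
$$
1-\tfrac12(1-H)^{-(1-H)}\ge1-1/\sqrt2>\tfrac14 .
$$
Consequently we can fix $\delta\le\min\{1/32,H/8\}$ so that, for all $\alpha\le\delta$:

- $\tfrac12<v<1-\tfrac H2$ and $\tfrac12\le J\le2$;
- $f''>0$ on $(v,1]$, and $f''\le C$ on $[1-2\alpha,1]$;
- $\tfrac14\le\Psi(1)\le2$, and $|\Psi/\Psi(1)-1|\le\tfrac14$ on $[1-2\alpha,1]$.

On $[v,1]$ the function $f$ lies above its tangent at $1$. On $[\tfrac14,v]$ it equals $g$, which is at least $\tfrac18$. Hence
$$
f\ge\omega\quad\text{on }[\tfrac14,1-2\alpha].\tag{A.5}
$$
Let $f^+(t)=-\omega^{-1}f(1+\alpha(t-1))$. This function has the same value and slope as $\iota$ at $t=1$, and $|(f^+)''|\le C\alpha^2/\omega\le C\alpha^{1-2H}$. Since $H<\tfrac12$, we can now fix $\alpha$ so that
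$$
\|f^+-\iota\|_*\le\delta/2.\tag{A.6}
$$

**Change of measure.** Let $u=-J\sigma^{-1}g(v)^{-1/2}\mathbf 1_{[v,v+\sigma]}$. Let $\mathbb Q$ be the Girsanov measure under which $B^{\mathbb Q}=B-\sigma^{-1}\int_{-1}^\cdot u$ is a Brownian motion. It agrees with $\mathbb P$ on $\mathcal F_{1/4}$, and $B^{\mathbb Q}=B$ up to time $\tfrac14$. By Cauchy–Schwarz,
$$
\mathbb P(A)\ge\mathbb Q(A)^2\exp(-16\sigma^{-3})\qquad\text{for every event }A.
$$

It therefore suffices to prove that the $\mathbb Q$-probability of the required event has a positive lower limit along every sequence of data with $\sigma\to0$. Indeed, a uniform positive lower bound for all small $\sigma$ then follows by contradiction.

We fix such a sequence, lying entirely in case (I) or entirely in case (R). The symbols $O_P$ and $o_P$ refer to $\mathbb Q$ along this sequence, and "w.h.p." means with probability tending to one.

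**Lemma A.2.** *All moments of $\|X\|$ and $\|\tilde X\|$ are bounded, and $\|X-f\|=o_P(1)$. Moreover $\|g^+-\iota\|_*\le\delta$ w.h.p.*

*Proof.* The integrals $\int|u|$ and $\int|\phi|$ are bounded. The moment bounds thus follow from (A.1), the Burkholder–Davis–Gundy (BDG) inequality and Gronwall's lemma.

Write $X=g+\mathcal K_{-1}(N+P)$, where
$$
N_t=\int_{-1}^t\Big\{\bar b(X)\,ds+\sigma\sqrt{|X|}\,dB^{\mathbb Q}\Big\},\qquad P_t=\int_{-1}^t\sqrt{|X|}\,u\,ds .
$$
We have $\|N\|=O_P(\sigma)$. The process $\mathcal K_{-1}P$ vanishes before $v$ and is $O_P(\sigma^H)$ on $[v,v+\sigma]$. Hence $X=g(v)+o_P(1)$ on that interval.

It follows that $dP$ is a negative measure on $[v,v+\sigma]$ with mass $-J+o_P(1)$. Therefore $\mathcal K_{-1}P+J(\cdot-v)_+^H$ tends to zero uniformly, and its first two derivatives tend to zero on $[1-2\alpha,1]$. Applying (A.1) and (A.2) to $N$ stopped at $1-2\alpha$ gives $\|g^+-f^+\|_*=o_P(1)$. We conclude by (A.6). ∎

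The next lemma shows that $X$ behaves linearly at its zero, because the noise degenerates there.

**Lemma A.3.** *In case (R), let $z\in[-\delta,\delta]$ be the unique zero of $g$ and let $\zeta$ be the first zero of $X$. Then $\zeta=z+o_P(1)$ and, w.h.p.,*
$$
\tfrac12|t-\zeta|\le|X_t|\le2|t-\zeta|\qquad\text{for all }t\in[-1,\tfrac14].\tag{A.7}
$$

*Proof.* The first claim follows from Lemma A.2. Work on $[-1,\tfrac14]$, on the event that $\|X\|\le2$ and $|\zeta|\le\tfrac1{16}$.

Put $\gamma=\tfrac12-\tfrac H4$. The martingale $\int\sqrt{|X|}\,dB$ is a Brownian motion run with the clock $\int|X|$. By the Hölder continuity of Brownian paths there is a $\Xi=O_P(1)$ such that
$$
|N_t-N_s|\le\sigma\Xi\Big(\int_s^t|X|\Big)^\gamma\qquad\text{for all }s<t .
$$

The rest of the argument is pathwise. For $\eta\in(0,1)$ let $L=1\vee\sup_t|X_t|/(|t-\zeta|+\eta)$, which is finite. Put $L'=\sigma\Xi\sqrt L$. Then
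$$
|N_s-N_\zeta|\le L'\,(|s-\zeta|+\eta)^{2\gamma}.
$$
Let $R=\mathcal K_{-1}N$ and $r=|t-\zeta|+\eta$. We claim that $|R_t-R_\zeta|\le CL'r$. For $t<-\tfrac12$ this follows from (A.1), since $r\ge\tfrac14$. For $t\ge-\tfrac12$, use
$$
R_t=N_\zeta(t+1)^H+H\int_{-1}^t(t-s)^{H-1}(N_s-N_\zeta)\,ds .
$$
The first term contributes at most $CL'r$ to $|R_t-R_\zeta|$. In the integrals for $R_t$ and $R_\zeta$, the region $s\ge\zeta-2r$ contributes at most $CL'r^{2\gamma+H}\le CL'r$. On the region $s<\zeta-2r$ the two kernels differ by at most $Cr(\zeta-s)^{H-2}$. That region therefore contributes at most
$$
CL'r\int_{-1}^\zeta(\zeta-s)^{H-2+2\gamma}\,ds\le CL'r,
$$
because $H-2+2\gamma=-1+H/2$. This proves the claim.

Next, $|g(t)-g(\zeta)-(t-\zeta)|\le8\delta|t-\zeta|\le\tfrac14|t-\zeta|$. Since $X_\zeta=0$, on the event $C\sigma\Xi\le\tfrac18$ we obtain
$$
|X_t-(t-\zeta)|\le\tfrac14|t-\zeta|+\tfrac18\sqrt L\,(|t-\zeta|+\eta).
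$$
Hence $L\le\tfrac54+\tfrac18\sqrt L$, so $L\le2$ for every $\eta$. Letting $\eta\downarrow0$ gives (A.7). ∎

A *kick* consists of deterministic $z\in[-\delta,\delta]$, events $E\in\mathcal F_{1/4}$ with $\liminf\mathbb Q(E)>0$, and $\mathcal F_{1/4}$-measurable variables $\xi$ that are nonzero on $E$. We require that, under $\mathbb Q(\cdot\,|E)$,
$$
\xi=o_P(1),\qquad\sup_{t\in[1/4,1]}\big|G_{1/4}(t)/\xi-(t-z)^H\big|=o_P(1).\tag{A.8}
$$
In case (R) the crossing produces a kick, and in case (I) the bump does.

**Lemma A.4.** *In case (R), put $\Lambda=\sigma\sqrt\ell$. There is a kick such that, on $E$,*
$$
c\Lambda q\le|\xi|\le C\Lambda q\qquad\text{and}\qquad\int_{-1}^{1/4}\Big(\sqrt{|\tilde X|}-\sqrt{|X|}\Big)^2dt\ge c\,\ell q^2.
$$

*Proof.* Note that $\Lambda\ge\ell^{1/4}\to\infty$. On $[-1,\tfrac14]$ put $d=D/q$ and
$$
M_t=\frac\sigma q\int_{-1}^t\Big(\sqrt{|\tilde X|}-\sqrt{|X|}\Big)dB,\qquad A_t=\frac1q\int_{-1}^t\big(\bar b(\tilde X)-\bar b(X)\big)ds .
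$$
Let $Q=\langle M\rangle$, and let a star denote the running supremum of the absolute value. Then $d=(\tilde g-g)/q+\mathcal K_{-1}(M+A)$ and $A^*_t\le2\sigma d^*_t$. On the event (A.7), inequality (A.3) gives
$$
\dot Q_t\le\frac{C\sigma^2(1+d_t^2)}{|t-\zeta|+q}.\tag{A.9}
$$

*Before the zero.* By a time change there is a $\Xi'=O_P(1)$ with $|M_s|\le\sigma\Xi'(1+Q_s/\sigma^2)$ for all $s$. Let $\vartheta$ be the first time at which $|d|=2$. For $s<t\le\vartheta\wedge\zeta$, (A.9) yields
$$
Q_s\le C\sigma^2\log\frac2{\zeta-s}\le C\sigma^2\log\frac2{t-s}.
$$
The logarithm is integrable against $(t-s)^{H-1}$. Hence $|\mathcal K_{-1}(M+A)(t)|\le C\sigma(1+\Xi')$, which is at most $\tfrac14$ w.h.p. Thus, w.h.p., $\vartheta>\zeta$ and $\tfrac14\le|d|\le2$ on $[-1,\zeta]$.

For $t\le\zeta-4q$ we then have $|D_t|\le|X_t|$. So $X_t\tilde X_t\ge0$ and $|\tilde X_t|\le2|X_t|$, which gives
$$
\dot Q_t\ge\frac{\sigma^2d_t^2}{6|X_t|}\ge\frac{c\,\sigma^2}{\zeta-t}.
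$$
Integrating, $Q_{1/4}\ge c\Lambda^2$ w.h.p. This is the integral bound in the statement.

*After the zero.* By (A.1) and the previous step, $|d_t|\le2+2(t-\zeta)_+^H(M^*_t+A^*_t)$. For $\sigma\le\tfrac18$ this implies $A^*_t\le1+M^*_t$. Substituting in (A.9), and using that $(t-\zeta)_+^{2H-1}$ is integrable, we find that w.h.p.
$$
Q_t\le C_1\big(\Lambda^2+\sigma^2(M^*_t)^2\big)\qquad\text{for all }t\le\tfrac14 .
$$
Let $\vartheta'$ be the first time at which $Q=2C_1\Lambda^2$. On the last event, $\vartheta'\le\tfrac14$ forces $M^*_{\vartheta'}\ge\Lambda/\sigma$. By Doob's inequality this has probability $O(\sigma^2)$. Hence $\vartheta'>\tfrac14$ w.h.p., $M^*_{1/4}=O_P(\Lambda)$ and $A^*_{1/4}=o_P(\Lambda)$.

The variable $M_{\vartheta'\wedge1/4}$ has second moment at least $c\Lambda^2$ and fourth moment at most $C\Lambda^4$. By the Paley–Zygmund and Markov inequalities, for suitable constants the event
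$$
E=\{c\Lambda\le|M_{1/4}|\le C\Lambda,\ Q_{1/4}\ge c\Lambda^2\}
$$
satisfies $\liminf\mathbb Q(E)>0$. Put $\xi=qM_{1/4}$. Since $\Lambda q\to0$, the first condition in (A.8) holds.

*The shape.* Fix $\eta\in(0,\tfrac1{16})$. Since $\zeta=z+o_P(1)$, (A.9) gives, w.h.p.,
$$
Q_{z-\eta}+Q_{1/4}-Q_{z+\eta}\le C\sigma^2\eta^{-1}(1+M^*_{1/4})^2=o_P(\Lambda^2).
$$
Therefore $M-M_{1/4}\mathbf 1_{[z,\infty)}$ is uniformly $o_P(\Lambda)$ on $[-1,\tfrac14]\setminus[z-\eta,z+\eta]$. On $[z-\eta,z+\eta]$ it is at most $2M^*_{1/4}$, and there $(t-s)^{H-1}\le C$ for $t\ge\tfrac14$. Hence
$$
\sup_{t\in[1/4,1]}\big|G_{1/4}(t)/q-M_{1/4}(t-z)^H\big|\le\tfrac32+o_P(\Lambda)+C\eta M^*_{1/4}.
$$
As $\eta$ is arbitrary, the left side is $o_P(\Lambda)$. This completes the proof of (A.8). ∎

**Lemma A.5.** *In case (I) there is a kick such that $n^{-3m}\le|\xi|\le n^{-2}$ on $E$.*

*Proof.* Put $\eta=n^{-m}$, $\eta_1=\eta^{1-H/4}$ and $z_1=z+\eta_1$. By the choice of $m$,
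$$
\eta_1^{1+2H}+\eta^{3/2}\eta_1^{H-1/2}\le2\eta^{1+H+H(1-2H)/8}\le2n^{-5}\eta^{1+H}.\tag{A.10}
$$
Condition on $\mathcal F_z$ and assume that $\sup_{[-1,z]}|N|\le\tfrac18$, which holds w.h.p. By local uniqueness, $\tilde g_z=g_z$. This function takes values in $[\tfrac12,2]$ and satisfies $|g_z(t)-g_z(z)|\le C(t-z)^H$.

*Expansion on $[z,z_1]$.* Write $O_*(x)$ for a process whose supremum over $[z,z_1]$ has conditional $L^p$ norm at most $C_px$ for every $p$. Let $w=\sigma(B-B_z)$ and $\tilde w=w+\int_z^\cdot\phi$. Integrating an adapted process against $w$ or $\tilde w$ gains a factor $\eta_1^{1/2}$, by BDG and Cauchy–Schwarz. Applying $\mathcal K_z$ gains a factor $\eta_1^H$.

First, $X-g_z=O_*(\eta_1^{H+1/2})$. Hence $\sqrt{|X|}=\sqrt{g_z(z)}+O_*(\eta_1^H)$, and substituting back gives
$$
X-g_z=\sqrt{g_z(z)}\,\mathcal K_zw+O_*(\eta_1^{2H+1/2}).
$$
For $x\in[\tfrac12,2]$ and $y\in\mathbb R$ we have $|\sqrt{|y|}-\sqrt x-(y-x)/(2\sqrt x)|\le C(y-x)^2$. Consequently
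$$
\sqrt{|X|}=\sqrt{g_z}+\tfrac12\mathcal K_zw+O_*(\eta_1^{2H+1/2}).
$$
The same expansion holds for $(\tilde X,\tilde w)$.

Write $D=\mathcal K_zS$, where
$$
S_t=\int_z^t\Big\{\big(\bar b(\tilde X)-\bar b(X)\big)ds+\sqrt{|\tilde X|}\,d\tilde w-\sqrt{|X|}\,dw\Big\}.
$$
On $[z,z_1]$ the expansions give
$$
S_t=\int_z^t\sqrt{g_z}\,\phi\,ds+\frac12\Big(\int_z^t\mathcal K_z\tilde w\,d\tilde w-\int_z^t\mathcal K_zw\,dw\Big)+O_*(\eta_1^{1+2H}).\tag{A.11}
$$
Put $\xi=S_{z_1}$ and $\chi(t)=\int|t-s|^H\phi(s)\,ds$. By the stochastic Fubini theorem,
$$
\xi=\xi_0+\frac\sigma2\int_z^{z_1}\chi\,dB+O_P(\eta_1^{1+2H}),
$$
where $\xi_0$ is $\mathcal F_z$-measurable. The middle term is a centred Gaussian variable independent of $\mathcal F_z$. Let $\varsigma$ be its standard deviation.

*Lower bound on $\varsigma$.* We have $|t|^H=c\int_{\mathbb R}(1-\cos tx)|x|^{-1-H}dx$ and $\int\phi=0$. Therefore
$$
-\int\chi\phi=c\int_{\mathbb R}|\hat\phi(x)|^2|x|^{-1-H}dx .
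$$
Let $\Delta=\eta/(n+2)$ and let $\phi_j$ be the values of $\phi$. For $|x|\le\pi/\Delta$ we have $|\hat\phi(x)|\ge\frac{2\Delta}\pi\big|\sum_j\phi_je^{ijx\Delta}\big|$. By Parseval's identity, the last display is at least $c\Delta^{1+H}\sigma^2$. Cauchy–Schwarz then gives $\|\chi\|_{L^2[z,z+\eta]}\ge c\Delta^{1+H}\sigma$. Since $\sigma\ge1/n$,
$$
\varsigma\ge c\,n^{-4}\eta^{1+H}.
$$

The quantities in (A.10) are thus $o(\varsigma)$. A Gaussian variable with any mean exceeds its standard deviation in absolute value with probability more than $\tfrac14$. Also $\xi=O_P(\eta^{1/2})$ by (A.11). Hence $E=\{\varsigma/2\le|\xi|\le n^{-2}\}$ satisfies $\liminf\mathbb Q(E)\ge\tfrac14$, and eventually $\varsigma/2\ge n^{-3m}$.

*The shape.* For $t\ge z_1$,
$$
G_{z_1}(t)=\xi(t-z)^H+R(t),\qquad R(t)=H\int_z^{z_1}(t-s)^{H-1}(S_s-\xi)\,ds .
$$
By (A.11), $S-\xi$ is uniformly $O_P(\eta^{1/2})$ on $[z,z+\eta]$ and $O_P(\eta_1^{1+H})$ on $[z+\eta,z_1]$. Thus, uniformly in $t\ge z_1$,
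$$
|R(t)|\le O_P(1)\,\big\{\eta^{3/2}(t-z)^{H-1}+\eta_1^{1+2H}\big\}.
$$
By (A.10), both $\|R\|_{L^2[z_1,1]}$ and $\sup_{[1/4,1]}|R|$ are $o_P(\varsigma)$.

On $[z_1,\tfrac14]$ we have $D=G_{z_1}+\mathcal K_{z_1}(S-\xi)$. Stop when $X\le\tfrac12$, which w.h.p. does not occur on this interval. For the stopped process, (A.1), (A.3) and the inequalities of Doob and Gronwall give
$$
\mathbb E\Big[\sup_{[z_1,1/4]}|S-\xi|^2\,\Big|\,\mathcal F_{z_1}\Big]\le C\sigma^2\big(\xi^2+\|R\|^2_{L^2[z_1,1]}\big).
$$
By (A.1), $\|G_{1/4}-G_{z_1}\|/|\xi|=o_P(1)$ on $E$. This proves (A.8). ∎

It remains to check that the impulse does not cancel the kick.

**Lemma A.6.** *For any kick, under $\mathbb Q(\cdot\,|E)$ we have $\sup_{[1-2\alpha,1]}|G_{1-2\alpha}/\xi-\Psi|=o_P(1)$.*

*Proof.* By (A.8) we may shrink $E$ so that $|G_{1/4}/\xi|\le3$ on it. Under the conditional measure, $B^{\mathbb Q}$ is still a Brownian motion after time $\tfrac14$, and Lemma A.2 still holds.

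For $t\ge\tfrac14$, the process $d=D/\xi$ satisfies
$$
d_t=\frac{G_{1/4}(t)}\xi+\int_{1/4}^t(t-s)^H\,d_s\,\big\{b^\circ_s\,ds+c^\circ_s(u_s\,ds+\sigma\,dB^{\mathbb Q}_s)\big\}.
$$
Here $b^\circ$ and $c^\circ$ are the difference quotients of $\bar b$ and $\sqrt{|\cdot|}$ between $X$ and $\tilde X$. Where $\tilde X=X>0$ we set $b^\circ=0$ and $c^\circ=1/(2\sqrt X)$. We have $|b^\circ|\le\sigma$ and $|c^\circ|\le|X|^{-1/2}$.

Stop when $X\le\omega/2$. By (A.5), w.h.p. this does not occur on $[\tfrac14,1-2\alpha]$. The stopped coefficients are bounded and $\int|u|\le C$, so Gronwall's lemma gives $\|d\|=O_P(1)$ on that interval.

The terms containing $b^\circ$ and $B^{\mathbb Q}$ are therefore $O_P(\sigma)$. The term containing $u$ is $O_P(\sigma^H)$ up to time $v+\sigma$. Also $D=\xi d=o_P(1)$. Thus, uniformly on $[v,v+\sigma]$,
$$
d=(v-z)^H+o_P(1),\qquad c^\circ=\tfrac12g(v)^{-1/2}+o_P(1).
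$$
Now replace the upper limit of integration by $1-2\alpha$ and use $\int u=-Jg(v)^{-1/2}$. The result is $\Psi+o_P(1)$. ∎

We can now conclude the proof of Lemma A.1. Take the kick of Lemma A.4 or Lemma A.5. By Lemmas A.2 and A.6 and the bounds on $\Psi$, w.h.p. given $E$ the pair $(g^+,\tilde g^+)$ is admissible and
$$
|\xi|\le q^+\le3|\xi|/\omega .
$$
In case (I) this eventually gives $n^{-3m}\le q^+\le n^{-1}$. In case (R) it gives $c\,\ell^{1/4}q\le q^+\le C\sqrt\ell\,q$. Since $\ell\to\infty$, the stated bounds on $q^+$ and on the integral follow. ∎

### A.3 Iteration

Constants may now depend on the model, $T'$ and $\varepsilon$, but not on $n$ or $h$. We may assume $\sigma_*\le\tfrac14$. Define window $k$ by
$$
\tau_k=\alpha^k\tau_0,\qquad a_0=V_0,\qquad a_1=-\alpha V_0,\qquad a_{k+1}=-\alpha^{1+2H}a_k\quad(k\ge1).
$$
The noise level is $\sigma_0=\nu\tau_0^{H+1/2}V_0^{-1/2}$ in window $0$. It is $\sigma_1=\alpha^H\sigma_0$ in *every* later window.

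Fix $\tau_0$ so small that $T-2\tau_0>T'$, $\sigma_0\le\sigma_*$ and $\tau_0^{1+H}\operatorname{Lip}(b)\le\sigma_1$. We also require $\|g^\circ\|_*\le\delta/2$, where
$$
g^\circ(t)=\frac{b(0)\,\tau_0^{1+H}(t+1)^{1+H}}{(1+H)V_0}.
$$
For large $n$, choose $n^2$ disjoint intervals of length $n^{-m}$ in $[0,\delta]$. Their images under the time map of window $0$ are the intervals in the proposition.

*Entering window $0$.* Write $V=V_0+\mathcal K_0Z$, with $dZ=b(V)\,dt+\nu\sqrt{|V|}\,dW$ and $Z_0=0$. For a small $\varepsilon'>0$, let
$$
E_0=\Big\{\sup_{t\le T-2\tau_0}|Z_t|<\varepsilon'\Big\}.
$$
Until $|Z|$ reaches $\varepsilon'$, its drift is bounded and its diffusion coefficient lies between two positive constants. Girsanov's theorem and a time change give $\mathbb P(E_0)\ge c>0$.

On $E_0$ we have $|V-V_0|\le\varepsilon\wedge(V_0/2)$ up to time $T-2\tau_0$, and $\tilde V=V$ there by local uniqueness. Moreover, $V_0(g-1-g^\circ)$ is the rescaled image under $\mathcal K_0$ of $Z$ stopped at $T-2\tau_0$. For small $\varepsilon'$, (A.1) and (A.2) give $\|g-1\|_*\le\delta$. So window $0$ is in case (I).

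*Repeating.* Apply Lemma A.1 under the regular conditional law given the past at the start of each window. Call a window *successful* if the event of that lemma occurs. Success is determined by the start of the next window.

Let $q_k$ be the size in window $k$, and put $\ell_k=\log(1/q_k)$ and $q_*=\exp(-\sigma_1^{-4})$. Stop at the first $K\ge1$ with $q_K>q_*$. Along a run of successes,
$$
\log n\le\ell_1\le3m\log n,\qquad \tfrac12\ell_k\le\ell_{k+1}\le\ell_k-\tfrac15\log\ell_k\quad(1\le k<K).
$$
While $\ell_k\ge\sqrt{\log n}$, each step lowers $\ell_k$ by at least $\tfrac1{10}\log\log n$. Every step lowers it by at least $1$. Hence
$$
\log_2(\sigma_1^4\log n)\le K\le K_n:=\lceil C\log n/\log\log n\rceil .
$$
The probability that $E_0$ occurs and all windows before $K$ succeed is at least $c\,p_{\sigma_0}p_{\sigma_1}^{K_n}$.

*The last window.* In window $K$, the conditional second moments of $\|X\|$ and $\|\tilde X\|$ are bounded. Taking conditional expectations in (A.4) gives
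$$
\big|\mathbb E[D_1\,|\,\mathcal F_{-1}]\big|\ge q_*-C\tau_K^{1+H}.
$$
This is at least $q_*/2$ for large $n$, by the lower bound on $K$. By the Paley–Zygmund and Markov inequalities, with conditional probability at least $c$ we have $|D_1|\ge q_*/4$ and $|X_1|+|\tilde X_1|\le C$. On this event, for large $n$,
$$
|\tilde V_T-V_T|\ge q_*|a_K|/4\ge e^{-CK_n},\qquad|V_T|+|\tilde V_T|\le C|a_K|\le\varepsilon .
$$
Finally, window $K-1$ is recurrent and $q_{K-1}\ge q_K^2\ge q_*^2$. Therefore
$$
\int_0^T\Big(\sqrt{|\tilde V|}-\sqrt{|V|}\Big)^2dt\ge\tau_{K-1}|a_{K-1}|\,q_*^4\ge e^{-CK_n}.
$$
This proves part 2.

For part 1, note that the conclusion of Lemma A.2 about $g^+$ involves only $X$. So, with positive probability, $\|g-\iota\|_*\le\delta$ in window $1$. On that event the conditional mean of $X_1=V_T/a_1$ is at least $1-\delta-C\sigma_1$, with $C$ depending only on $H$. This is positive if $\tau_0$ is small. Since $a_1<0$, we get $\mathbb P(V_T<0)>0$. ∎

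## B Proof of Theorem 3.1

*Proof.* Choose $\varepsilon\le V_0/2$. If $F$ is given by $\Phi$, increase $T'$ so that it exceeds $s_1,\dots,s_{k-1}$, and decrease $\varepsilon$ so that $|\partial_k\Phi|\ge c>0$ on the cube of radius $\varepsilon$ around $(V_0,\dots,V_0,0)$. Take the intervals of Proposition 3.1 and write $e_n=e_n(C)$.

*A bump that the method does not see.* The method makes at most $n$ point evaluations on average. Hence it evaluates $W$ in one of the $n^2$ intervals, say $I$, with probability at most $1/n$.

Step functions on $n+2$ equal parts of $I$ form a space of dimension $n+2$. We can therefore solve the $n+1$ linear equations
$$
\int\dot h=0,\qquad\int\mathsf f_i\,\dot h=0\quad(i\le n)
$$
with an $n$-bump $h$ on $I$. Suppose the method, run on $(W,U)$, makes no evaluation in $I$. By induction on its steps, it reads the same numbers when run on $(W+h,U)$, and so returns the same value.

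*The coupling.* We use the construction of Yamada and Watanabe [15, Section 5.3.D]. Let $\Pi(w,dv)$ be the conditional law of $V$ given $W=w$. Draw $W$, and then draw $V\sim\Pi(W,\cdot)$ and $\tilde V\sim\Pi(W+h,\cdot)$ conditionally independently.

If a set $A$ of paths depends only on times up to $t$, then $\Pi(w,A)$ is almost surely a function of $w|_{[0,t]}$. By the Cameron–Martin theorem, the same is true of $\Pi(w+h,A)$. Hence $W$ is a Brownian motion for the filtration generated by $(W,V,\tilde V)$.

Adjoin an independent $U$. Then $(V,W,U)$ has its original law. The law of $(\tilde V,W+h,U)$ has density $\exp(\int\dot h\,dw-\tfrac12)$ with respect to it, and this density has second moment $e$. Stochastic integrals of continuous adapted processes are limits in probability of Riemann sums. It follows that $\tilde V$ solves (2.1) with driver $W+h$, so Proposition 3.1 applies.

*Conclusion.* Let $\tilde F$ be the target computed from $(\tilde V,W+h,U)$. If $F$ is given by $\Phi$, then $|\tilde F-F|\ge ce_n$ on the event of the proposition. If $F=Y_T$, then given $(W,V,\tilde V)$ the difference $\tilde F-F$ is Gaussian, with variance at least $(1-\rho^2)e_n$ on that event.

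In both cases, with probability at least $ce_n-1/n$, the two outputs agree, $|\tilde F-F|\ge ce_n$, and both paths lie in $\Omega_{T'}$. On this event one of the two errors is at least $ce_n/2$. Put
$$
p=\mathbb P\big(\{|\widehat F-F|\ge ce_n/2\}\cap\Omega_{T'}\big).
$$
By Cauchy–Schwarz, the corresponding probability for the shifted triple is at most $\sqrt{ep}$. Hence $p+\sqrt{ep}\ge ce_n-1/n$. Since $ne_n\to\infty$, we obtain $p\ge c'e_n^2$ for large $n$. Enlarging $C$ completes the proof. ∎

## C Proof of Theorem 3.2

We first record a standard compactness statement for fixed $\theta$.

**Lemma C.1.** *Put $N^l=\int_0^\cdot\sqrt{|V^l|}\,dW$. Every subsequence of $(W,V^l,N^l)$ has a further subsequence that converges in law. Each limit has the form $(W,V,\int_0^\cdot\sqrt{|V|}\,dW)$, where $V$ is a solution of (2.1).*

*Proof.* Let $Z^l=\int_0^\cdot b(V^l)\,ds+\nu N^l$, and let $\lceil s\rceil_l$ be the first grid point at or after $s$. Summation by parts gives, at grid points,
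$$
V^l_t=V_0+H\int_0^t(t-s)^{H-1}Z^l_{\lceil s\rceil_l}\,ds .
$$
By BDG and Gronwall's lemma, all moments of $\|V^l\|$ are bounded in $l$. Kolmogorov's criterion then gives tightness of $(W,N^l,Z^l)$. By (A.1), $\|V^l-V_0-\mathcal K_0Z^l\|\to0$ in probability.

The independence of the future increments of $W$ from the past passes to the limit. Joint convergence in law of adapted càdlàg integrands with a Brownian integrator implies joint convergence of the stochastic integrals [16, Theorem 2.2]. This identifies the limit. ∎

*Proof of Theorem 3.2.* Take $T'=T-\tfrac12$. On $\Omega_{T'}$ we have $I_t\ge V_0/4$ for all $t$. So in both models the likelihood is positive and continuous, as a function of $(V,\int\sqrt{|V|}\,dW)$, at every path in $\Omega_{T'}$. This event has positive probability, as shown in Section A.3.

Lemma C.1 and Fatou's lemma now give $\liminf_l\mathcal Z_l>0$. The sequence $\mathcal Z_l$ is also bounded, automatically so in the state-space model. Along a subsequence, therefore, $\mathcal Z_l\to\mathcal Z\in(0,\infty)$.

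Suppose that (3.2) fails for a test function, so that $\mathsf v_l=O(\Delta_l^{4\beta})$ for some $\beta>0$. By (3.1),
$$
\sum_l\Delta_l^{-\beta}\,\mathbb E|F_l-F_{l-1}|<\infty .
$$
For $\pi$-almost every $\theta$ there is then a function $F_\infty$ of $W$ with
$$
\mathbb E_\theta|F_l-F_\infty|\le C_\theta\Delta_l^\beta.\tag{C.1}
$$
For fixed $\theta$, the variable $F_l$ is the output of a method with budget $n=T2^l$.

Since $F_l$ and $\varphi_l$ are tight and $\Gamma_l$ does not tend to zero in probability along any subsequence, the numbers $\mu_l$ are bounded. Pass to a further subsequence along which $\mu_l\to\mu$.

Fix a $\theta$ satisfying (C.1). Apply Lemma C.1, carrying along $F_\infty$ and the whole sequence $(F_j)_j$, whose joint law with $W$ does not depend on $l$. We obtain a solution $V$ for which (C.1) holds and
$$
F_\infty=\big(\varphi(\theta,V_{1:T})-\mu\big)\,\Gamma/\mathcal Z\qquad\text{on }\Omega_{T'}.\tag{C.2}
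$$

*Part 1.* Since $\varphi$ is not almost surely constant, we can choose $\theta$ with $\varphi(\theta)\ne\mu$. By (C.1) and (C.2), the output $\mathcal ZF_l/(\varphi(\theta)-\mu)$ is within $n^{-\beta/2}$ of $\Gamma$ on $\Omega_{T'}$, outside an event of probability $O(n^{-\beta/2})$.

On the other hand, $\Gamma$ is a smooth function of $V_{1:T}$. At $(V_0,\dots,V_0,0)$, its derivative in the last variable is $\Gamma\,y_T/s^2\ne0$. This contradicts Theorem 3.1.

*Part 2.* Suppose that (3.2) fails for both test functions, and mark their quantities with superscripts $(1)$ and $(2)$. Use a common $\beta$ and common subsequences, and choose $\theta$ with $\varphi(\theta)\ne\mu^{(1)}$. By (C.2),
$$
\tanh V_T=\mu^{(2)}+\big(\varphi(\theta)-\mu^{(1)}\big)\,F^{(2)}_\infty/F^{(1)}_\infty\qquad\text{on }\Omega_{T'}.\tag{C.3}
$$

We need a lower bound on the denominator. Following [3], integrate the inequality $\mathbb E_\theta\exp(xM_t-x^2I_t/2)\le1$ against the standard Gaussian law in $x$. This gives
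$$
\mathbb E_\theta\Big[(1+I_t)^{-1/2}\exp\Big(\frac{M_t^2}{2(1+I_t)}\Big)\Big]\le1 .
$$
On $\Omega_{T'}$ we have
$$
\Gamma^{-1}\le C\prod_{t=1}^T(1+I_t)^{1/2}\exp\Big(\frac{CM_t^2}{1+I_t}\Big).
$$
Since each $I_t$ is integrable, Hölder's inequality yields $\mathbb E_\theta[\Gamma^{-a}\mathbf 1_{\Omega_{T'}}]<\infty$ for some $a>0$.

Thus, on $\Omega_{T'}$ and outside an event of probability $O(n^{-c})$, we have $\Gamma\ge n^{-\beta/4}$ and $|F^{(i)}_l-F^{(i)}_\infty|\le n^{-\beta/2}$ for $i=1,2$. Replacing $F^{(i)}_\infty$ by $F^{(i)}_l$ in (C.3) gives a method with budget $n$ whose error is then $O(n^{-\beta/4})$. This contradicts Theorem 3.1 for $F=\tanh V_T$. ∎

## References

[1] Alfonsi, A. (2025). Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. *Stoch. Proc. Appl.*, **181**.

[2] Comte, F. & Renault, E. (1998). Long memory in continuous-time stochastic volatility models. *Math. Finance*, **8**.

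[3] de la Peña, V. H., Klass, M. J. & Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, **32**.

[4] El Euch, O. & Rosenbaum, M. (2019). The characteristic function of rough Heston models. *Math. Finance*, **29**.

[5] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*, **56**.

[6] Gomez, A., Lee, J. J., Mueller, C., Neuman, E. & Salins, M. (2017). On uniqueness and blowup properties for a class of second order SDEs. *Electron. J. Probab.*, **22**.

[7] Hairer, M., Hutzenthaler, M. & Jentzen, A. (2015). Loss of regularity for Kolmogorov equations. *Ann. Probab.*, **43**.

[8] Hefter, M. & Herzwurm, A. (2017). Optimal strong approximation of the one-dimensional squared Bessel process. *Commun. Math. Sci.*, **15**.

[9] Hefter, M. & Herzwurm, A. (2018). Strong convergence rates for Cox–Ingersoll–Ross processes – full parameter range. *J. Math. Anal. Appl.*, **459**.

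[10] Hefter, M. & Jentzen, A. (2019). On arbitrarily slow convergence rates for strong numerical approximations of Cox–Ingersoll–Ross processes and squared Bessel processes. *Finance Stoch.*, **23**.

[11] Huber, F. (2026). Pathwise non-uniqueness of the rough CIR and the rough Heston model. arXiv:2612.01310.

[12] Jasra, A., Kamatani, K., Law, K. J. H. & Zhou, Y. (2018). Bayesian static parameter estimation for partially observed diffusions via multilevel Monte Carlo. *SIAM J. Sci. Comput.*, **40**.

[13] Jasra, A., Ruzayqat, H. & Wu, A. (2023). Bayesian parameter inference for partially observed stochastic Volterra equations. arXiv:2310.03114.

[14] Jentzen, A., Müller-Gronbach, T. & Yaroslavtseva, L. (2016). On stochastic differential equations with arbitrary slow convergence rates for strong approximation. *Commun. Math. Sci.*, **14**.

[15] Karatzas, I. & Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer: New York.

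[16] Kurtz, T. G. & Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.*, **19**.

[17] Müller-Gronbach, T. & Yaroslavtseva, L. (2023). Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise. *Ann. Appl. Probab.*, **33**.

[18] Neuman, E. (2026). Pathwise nonuniqueness in the rough Heston model. arXiv:2612.02277.

[19] Prömel, D. J. & Scheffels, D. (2023). Stochastic Volterra equations with Hölder diffusion coefficients. *Stoch. Proc. Appl.*, **161**.

[20] Richard, A., Tan, X. & Yang, F. (2021). Discrete-time simulation of stochastic Volterra equations. *Stoch. Proc. Appl.*, **141**.

[21] Tanaka, A. (2026). Brownian information and numerical complexity of Markovian approximations of the Volterra square-root process. arXiv:2612.37253.

[22] Yaroslavtseva, L. (2017). On non-polynomial lower error bounds for adaptive strong approximation of SDEs. *J. Complexity*, **42**.
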